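# The Powers of Irrationality: Identifying Partially Observed Matérn Networks

Claude

*Autonomous unpublished manuscript*

## From Weak Confounding to a Hidden Majority

**Abstract.** A graph Matérn field encodes its interaction network in a power of its covariance. Under partial observability, recovery has been guaranteed only when the exponent is known and the hidden nodes are weakly coupled to the observed ones. We show that identifiability needs neither assumption. Take any large connected graph on $N$ nodes whose degrees and chains of degree-two nodes are bounded by $N^c$, where $c>0$ is an absolute constant. Observe a random fraction $N^{-c}$ of its nodes. For every irrational exponent and almost all edge weights and node scales, the observed covariance determines the exponent, the number of hidden nodes, and the whole interaction operator up to scaling and a rotation of the hidden coordinates. In particular, it determines the graph among the observed nodes. Uniqueness holds against generic models on all connected graphs, of any size and density, and yields a consistent estimator. The statement is false for Gaussian graphical models, whose exponent is one.

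## 1 Introduction

Large networked systems are rarely observed in full. A recording covers a small part of the brain, and the unrecorded part influences it as strongly as the recorded parts influence each other. The size of the hidden part and the law generating the data are usually unknown too.

Santos, Santos, Rodrigues and Moura [1] study this problem for graph Matérn fields, whose covariance is $C=\sigma^2M^{-\alpha}$ for a sparse operator $M$. The graph on the observed set $\mathcal S$ is the support of $[C^{-1/\alpha}]_{\mathcal S}$, a matrix that appears to require measurements at every node. They prove that the surrogate $(C_{\mathcal S})^{-1/\alpha}$ retains this support when the coupling to hidden nodes is small. They interpret the failure of that condition as an information-theoretic barrier.

We show that, for generic weights, there is no such barrier: $C_{\mathcal S}$ determines $[C^{-1/\alpha}]_{\mathcal S}$ exactly. Our contributions are as follows.

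- **Identifiability at Any Coupling Strength.** The hidden nodes may be a $1-o(1)$ fraction of the network and may dominate every observed interaction. The topology need not be random.
- **Recovery of the Generative Law.** One covariance matrix determines the exponent, the size of the network and its entire normalized spectrum.
- **Consistent Estimation.** These quantities can be learned from samples without a prior bound on the hidden part.

## 2 Related work

### 2.1 Graph Learning with Hidden Nodes

Graph Matérn fields were developed in [2]. The closest result to ours is the weak-coupling theorem of [1]. Local tomography [3, 4] allows a hidden majority, but concerns first-order diffusions over Erdős–Rényi-type graphs with regular weights, and its guarantees hold as $N\to\infty$. Latent-variable Gaussian graphical models [5] require the hidden influence to have low rank.

For an unknown spectral filter, a fully observed graph can be inferred from the eigenvectors of the covariance [6, 7]. The extensions to hidden nodes [8, 9] assume that these are far fewer than the observed ones. We know of no earlier theorem that identifies the size and spectrum of a mostly hidden network of general topology from one covariance.

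### 2.2 Fractional Operators and Algebraic Tools

Local data for a fractional Laplacian determine a closed manifold [10], although those data are infinite-dimensional. On finite graphs, Li [11] recovers a potential on certain known Cayley graphs from half of the nodes. Covi and Lassas [12] determine a gauge class from several time steps of a long-jump random walk.

We borrow two ideas. Emmrich [13] showed that a large Galois group puts eigenvectors in general position. Proving uniqueness by locating the rank-one elements of a tangent space comes from tensor identifiability [14].

## 3 Problem formulation

Let $G$ be a connected graph on $N$ nodes that contains the observed set $\mathcal S$. A *model* on $G$ consists of $\alpha,\sigma>0$ and a positive definite matrix $M$ whose off-diagonal entries are negative on edges and zero elsewhere. The field is
$$\mathbf y\sim\mathcal N(0,C),\qquad C=\sigma^2M^{-\alpha}.$$
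The diagonal and edge entries of $M$ are its *free entries*. This includes the operator $\kappa^2D+L$ of [1], with $\kappa$ allowed to depend on the node.

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $M$; we call their indices *modes*. Put $\tau_k=\sigma^2\lambda_k^{-\alpha}$, and let $v_k$ be the restriction of the $k$th unit eigenvector to the observed nodes. Then
$$C_{\mathcal S}=\sum_k\tau_kv_kv_k^\top,\qquad I=\sum_kv_kv_k^\top.\tag{1}$$
A model is *generic* if its free entries together with $\tau_1,\dots,\tau_N$ are algebraically independent over $\mathbb Q$.

**Lemma 1 (Irrational exponents are generic).** *For every $G$, every $\sigma$ and every irrational $\alpha$, almost every $M$ gives a generic model.*

*Proof.* Consider the polynomial map from $M$ to its edge entries $A$ and its characteristic polynomial. Its Jacobian is nonzero at a diagonal matrix with distinct entries. Hence $(A,\lambda)$ are local coordinates outside a null set.

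A nonzero rational polynomial in $(A,\lambda,\tau)$ is a nonzero analytic function of $(A,\lambda)$, because the exponents $a-\alpha b$ with $a,b\in\mathbb N^N$ are distinct. There are countably many such polynomials, so $(A,\lambda,\tau)$ is algebraically independent almost everywhere. Since $\lambda$ is algebraic over $\mathbb Q(M)$, the claim follows by counting transcendence degrees. ∎

## 4 Identifiability under Partial Observability

We say that $\mathcal S$ *identifies* $G$ if the following holds. Whenever a generic model on $G$ and a generic model $(M',\alpha',\sigma')$ on any connected graph containing $\mathcal S$ have the same observed covariance,
$$N'=N,\qquad \alpha'=\alpha,\qquad \sigma'^{-2/\alpha}M'=O\,(\sigma^{-2/\alpha}M)\,O^\top\tag{2}$$
for an orthogonal matrix $O$ that fixes every observed coordinate vector. No sparsity or size bound is imposed on the second graph.

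**Theorem 1 (Identifiability with a hidden majority).** *There is an absolute constant $c>0$ such that the following holds for all large $N$. Let $G$ be a connected graph on $N$ nodes with maximum degree at most $N^c$ and with no path made of more than $N^c$ nodes of degree two. Observe each node independently with probability $p\ge N^{-c}$. Then, with probability at least $1-e^{-N^{1/3}}$, the observed set identifies $G$.*

By (2), $C_{\mathcal S}$ determines $[C^\beta]_{\mathcal S}$ for every real $\beta$. It therefore determines the edges among observed nodes and their weights up to a common factor. It also determines the distance in $G$ between observed nodes $s,t$, which is the least $i$ with $[M^i]_{st}\ne0$. The theorem covers all large connected graphs of bounded degree and minimum degree three, as well as square grids.

**Remark.** Irrationality cannot simply be dropped. For $\alpha=1$, subdivide an edge between two observed nodes by a hidden node. Eliminating that node by a Schur complement gives a model on the original graph with the same $C_{\mathcal S}$. This elimination is a submersion, so the ambiguity survives the removal of any null sets.

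## 5 Methodology

We prove a deterministic statement. Put $\nu=N^{7c}$. Call $\mathcal S$ *spread* if $G$ has maximum degree at most $\nu$ and $\mathcal S$ contains a set $\mathcal S_0$ of *probes* with these properties:

1. The probes are at pairwise distance at least three, and the set $\mathcal H$ of all other nodes is connected.
2. $\mathcal H$ is partitioned into at most $\sqrt N$ connected *cells*, each with at most $\nu\sqrt N$ nodes.
3. Each probe is assigned to a cell adjacent to it, and each cell receives $\lfloor\sqrt N/\nu\rfloor$ probes.

**Theorem 2.** *If $c$ is small enough and $N$ is large enough, every spread set identifies $G$.*

The proof is in Appendices A and B. By genericity, the coefficients $\tau_k$ in (1) behave as free variables. Differentiating with respect to the coefficients of a competing model places its rank-one terms in the tangent space of the true model. We must show that they are the true rank-one terms.

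The main difficulty is that rotations of the hidden coordinates can preserve sparsity, and we cannot describe these rotations on a general graph. We avoid describing them. Weakening the edges at a probe does not change which deformations are invisible, and it turns the probe's diagonal entry into a free test frequency. This gives dimension bounds, which the Galois symmetry of the modes then makes exact.

## 6 Results

### 6.1 Random Observation

The next proposition, together with Theorem 2, proves Theorem 1.

**Proposition 1.** *In the setting of Theorem 1, $\mathcal S$ is spread with probability at least $1-e^{-N^{1/3}}$.*

*Proof.* Put $\Lambda=N^c$ and take a spanning tree with as many leaves as possible. Suppose that $x_{-2},\dots,x_2$ are consecutive nodes of tree degree two, and that $x_0y$ is an edge outside the tree. We may assume that the tree path from $x_0$ to $y$ begins with $x_0,x_1,x_2$. Exchanging $x_1x_2$ for $x_0y$ increases the number of leaves, a contradiction. Thus every chain of degree-two nodes in the tree has at most $\Lambda+4$ nodes.

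Cut the tree into subtrees with between $\ell$ and $2\Lambda\ell$ nodes, where $\ell=\lceil10\Lambda\sqrt N\rceil$. There are fewer than $\sqrt N$ pieces and cut edges. If a piece with its cut edges attached has $x$ leaves, it has at most $(2\Lambda+10)x$ nodes. So $x\ge2\sqrt N$, and the piece contains at least $\sqrt N$ leaves of the spanning tree. Among these, select at least $\sqrt N/(2\Lambda^4)$ at pairwise distance at least five in $G$.

Thin $\mathcal S$ to rate $1/(2\Lambda^2)$. Keep a selected leaf if it is in the thinned set and no other node within distance two is. Within a piece these events are independent, each with probability at least $1/(4\Lambda^2)$. By Chernoff's bound, with the stated probability every piece keeps at least $\sqrt N/\nu$ leaves. Take the required number of them as probes, and the rest of each piece as a cell. ∎

### 6.2 Consistent Estimation

Fix $\mathcal S$. Take a prior that gives positive mass to every connected graph containing $\mathcal S$, with a positive density on its parameters $(M,\alpha,\sigma)$. Let the *target* consist of $N$, $\alpha$, the graph on $\mathcal S$, the matrix $[C^{-1/\alpha}]_{\mathcal S}$ and the spectrum of $C$.

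**Corollary 1.** *Suppose that $\mathcal S$ identifies $G$. For almost every model on $G$, the posterior of the target, given independent samples of $\mathbf y_{\mathcal S}$, converges almost surely to the point mass at its true value.*

*Proof.* We follow Doob [15]. By Lemma 1, generic models have full prior measure. Let $\mathcal B$ belong to a countable base of the target space. Consider the covariances of generic models on $G$ with target in $\mathcal B$, and those of all generic models with target outside $\mathcal B$. These are disjoint analytic sets, so a Borel set separates them by Lusin's theorem.

The infinite sample determines $C_{\mathcal S}$. By martingale convergence, the posterior probability of $\mathcal B$ therefore tends to one for almost every model on $G$ with target in $\mathcal B$. ∎

## 7 Concluding Remarks

For generic Matérn fields, strong latent confounding does not destroy structural information, even when almost every node is hidden and the exponent is unknown.

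The result has limits. It gives no sample-complexity bound or efficient algorithm. The constant $c$ is small, whereas a parameter count suggests that about $\sqrt N$ observed nodes might suffice on bounded-degree graphs. Rational exponents are not covered. Neither are models with one common $\kappa$, which lie in the excluded null set.

## Appendix A. Preliminary Formalism

### A.1 Notation

Assume that $\mathcal S$ is spread and that the model is generic. Let $m=|\mathcal S_0|$, and let $K$ be the number of free entries. Write $a\lesssim b$ if $a\le\nu^{O(1)}b$. Set
$$\eta=N^{-1/40},\qquad J=2\nu\sqrt N,\qquad\theta=32K/m.$$
Then $N\lesssim m\le N/\nu$, $K\lesssim N$ and $\theta\lesssim1$. We take $c$ so small that every factor hidden by $\lesssim$ is below $\eta^{-1/20}$. Roundings to integers are omitted.

Until the last two steps of the proof, $v_k$ is restricted to $\mathcal S_0$. Spans are complex. For a set $P$ of modes, write
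$$V_P=\operatorname{span}\{v_k:k\in P\},\qquad \mathcal L=\operatorname{span}_k\{v_kv_k^\top\},\qquad x\odot y=xy^\top+yx^\top.$$
The notation $V_P\odot\mathbb C^m$ means the span of the corresponding products.

A *deformation* is a complex perturbation of the free entries, and a dot denotes the derivative along it. Let $\mathcal D$ be the space of deformations modulo those with all $\dot\lambda_k=0$ and all $\dot v_k=0$. A deformation is *trivial* if all $\dot v_k=0$. Trivial deformations form a subspace $\mathcal D_0\subset\mathcal D$.

The *rank* of a linear space of rational vector or matrix functions is the dimension of its set of values at a general point. We use two facts about a space of rank $\rho$:

- If it consists of polynomials of degree less than $n$, its dimension is at most $n\rho$. This follows by evaluating at $n$ points.
- If its poles at a given point have order at most two, the polar parts there span at most $2\rho$ dimensions. This follows by taking leading coefficients twice.

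### A.2 Symmetry and Limits

**Lemma 2.** *Let $M$ have algebraically independent free entries on a connected graph. Its eigenvalues are simple, and every permutation of them is induced by an automorphism of $\mathbb C$ fixing $M$. Any $n$ eigenvectors, restricted to any $n$ nodes, are independent.*

*Proof.* The discriminant is nonzero at a diagonal matrix with distinct entries. Starting there, move the entry of one edge $xy$ around a branch point of its $2\times2$ block. This exchanges the eigenvalues labelled $x$ and $y$. These transpositions generate the symmetric group, and the monodromy group is contained in the Galois group.

For the last claim we argue as in [13]. If one restricted eigenvector lay in the span of fewer than $n$ others, then by symmetry all would. This contradicts $\sum_kv_kv_k^\top=I$. ∎

We use three principles repeatedly.

*Symmetry.* Algebraic statements about modes are invariant under relabelling. Suppose that a space defined through the modes in $P$ satisfies a condition involving one further mode. Then it satisfies that condition for every mode outside $P$.

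*Limits.* Multiplying some free entries by a rational $\epsilon\ne0$ gives a matrix conjugate to $M$ under an automorphism of $\mathbb C$. Our solution spaces therefore have the same dimension for every such $\epsilon$. By compactness of the Grassmannian, this dimension is at most that of the limiting equations as $\epsilon\to0$.

*Constant rank.* A matrix of algebraic functions over $\mathbb Q$ has locally constant rank at an algebraically independent point.

### A.3 Auxiliary Bounds

A *port system* is a symmetric matrix $M_0$ on a connected graph together with vectors $w_s$, called *ports*. Each port is either a coordinate vector or a vector with at most $\nu$ nonzero entries, which count as free entries. There are at most $K$ free entries in total, and they are algebraically independent.

Let $(\mu_j,\phi_j)$ be the eigenpairs of $M_0$, and put $b_j(s)=w_s^\top\phi_j$. These numbers are nonzero by Lemma 2. We write $b_j$ for the vector indexed by ports and $b(s)$ for the vector indexed by modes. Define
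$$\Sigma(z)=\big(w_s^\top(M_0-z)^{-1}w_t\big)_{s,t}=\sum_j\frac{b_jb_j^\top}{\mu_j-z}.$$
A set $\mathcal O$ of ports is an *$(\ell,E)$-cover* if all but $E$ nodes are covered by disjoint connected sets of size at most $\ell$, each meeting the support of its own port in $\mathcal O$.

**Lemma 3.** *For an $(\ell,E)$-cover, the vectors $M_0^iw_o$ with $i<\ell$ and $o\in\mathcal O$ span a subspace of codimension at most $E$. So do the vectors $(M_0-z_a)^{-1}w_o$, for any distinct $z_1,\dots,z_\ell$ outside the spectrum.*

*Proof.* Set to zero the edge entries leaving each set, and keep one entry of each port, inside its set. By Lemma 2 each port is then cyclic for its block. Specialization cannot increase rank, which proves the first claim. The second span is the image of the first under $\prod_a(M_0-z_a)^{-1}$. ∎

For a port $t\notin\mathcal O$, let $\mathcal G_t$ be the space of vectors $\dot b(t)$ over all deformations with $\dot\mu_j=0$ and $\dot b_j|_{\mathcal O}=0$ for every $j$.

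**Lemma 4 (One port has little freedom).** *If $\mathcal O$ is a $(J,E)$-cover, then $\dim\mathcal G_t\lesssim E+N^{3/4}$.*

*Proof.* Fix a node $y$, and let $q$ be the dimension spanned by the vectors $(\dot\phi_j(y))_j$ over these deformations. It suffices to prove $q\le E+\sqrt{2JK}$.

Let $\mathcal F$ be the local fibre of the map from the free entries to $(\mu_j,b_j|_{\mathcal O})_j$. Put $\psi(z)=\sum_j\phi_j(y)\,b_j|_{\mathcal O}/(\mu_j-z)$, and fix distinct real points $z_1,\dots,z_J$ outside the spectrum. By Lemma 3, we can choose $\rho_a$ coordinates of $\psi(z_a)$, with $\sum_a\rho_a\ge q-E$, whose differentials on $\mathcal F$ are jointly independent.

The pairwise products of these coordinates are linearly independent functions on $\mathcal F$. So, as the point moves in $\mathcal F$, the tuples $(\psi(z_a)\psi(z_a)^\top)_a$ span at least $\sum_a\rho_a^2/2\ge(\sum_a\rho_a)^2/(2J)$ dimensions.

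Up to sign, each tuple is the derivative of $(\Sigma_{\mathcal{OO}}(z_a))_a$ with respect to $(M_0)_{yy}$. By the constant rank theorem, the differential has the same image at every point of $\mathcal F$. That image has dimension at most $K$. ∎

### A.4 Weak Probes

To *weaken* a set $\mathcal W$ of probes, multiply their edge entries by $\epsilon$:
$$M_\epsilon=\begin{pmatrix}M_0&\epsilon B\\ \epsilon B^\top&\operatorname{diag}(d_s)\end{pmatrix}.$$
The ports of $M_0$ are the columns of $B$ and the coordinate vectors of the remaining probes. By block inversion, the resolvent of $M_\epsilon$ on $\mathcal S_0$ and the pair $(\Sigma,d)$ determine each other, and so do their derivatives. Hence
$$\mathcal D\cong\mathcal X\oplus\mathbb C^{\mathcal W},\qquad\text{with coordinates }(X,\dot d),\quad X=\dot\Sigma.$$
The key point is that **$\mathcal X$ depends on neither $\epsilon$ nor $d$**.

As $\epsilon\to0$, the modes split into *base modes* $j$, coming from $M_0$, and *probe modes* $s\in\mathcal W$. For $t\in\mathcal W$ with $t\ne s$, and for a probe $o\notin\mathcal W$,
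$$\epsilon^{-1}v_j(t)\to\bar v_j(t):=\frac{b_j(t)}{\mu_j-d_t},\qquad v_j(o)\to b_j(o),\qquad v_s\to e_s,\qquad\epsilon^{-2}v_s(t)\to\frac{\Sigma_{ts}(d_s)}{d_t-d_s}.\tag{3}$$
These expansions are analytic in the parameters and may be differentiated.

## Appendix B. Identifiability for Fractional Fields

### B.1 The Span of the Modes

**Lemma 5.** *(i) If $|P|\le m/4$, the matrices $v_kv_k^\top$ with $k\notin P$ are independent modulo $V_P\odot\mathbb C^m$. (ii) Every rank-one matrix in $\mathcal L$ is a multiple of some $v_kv_k^\top$.*

*Proof.* Weaken all probes, and put $\bar v_s=e_s$ for probe modes. Let $\mathcal O$ contain one probe from each cell. For coefficients $g_j$ indexed by base modes, put
$$\gamma_s(g)=\sum_j\frac{g_jb_j(s)}{\mu_j-d_s}\,\bar v_j|_{\mathcal O}.$$

*Claim: if $\gamma_s(g)$ lies in a space $W$ of dimension at most two for $m/2$ probes $s\notin\mathcal O$, then $g_j\bar v_j|_{\mathcal O}\in W$ for every $j$.*

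The space $W$ is described by at most $2\sqrt N$ numbers. After discarding that many probes, the remaining $d_s$ are algebraically independent over these numbers, $M_0$, $B$ and $d_{\mathcal O}$. Impose the conditions $\gamma_s\in W$ one at a time.

Viewed as a function of $d_s$, the values of $\gamma_s(g)$ at $J+1$ points determine $g$. This is Lemma 3, with one extra degree to clear the denominators of $\bar v_j|_{\mathcal O}$. So, on a current solution space of dimension $n$, the next condition has codimension at least $n/(J+1)-2$.

After $N^{3/4}$ steps we have $n\lesssim N^{3/4}$. Within $n+1$ further steps, some condition is redundant. It then holds identically in $d_s$, and taking residues proves the claim.

For (i), take $P$ to consist of probe modes outside $\mathcal O$. In the limit, the quotient deletes the rows and columns in $P$. The claim with $W=0$ removes all base modes from a relation, and the remaining matrices $e_se_s^\top$ are independent.

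For (ii), $\mathcal L$ converges to $\bar{\mathcal L}=\operatorname{span}\{\bar v_k\bar v_k^\top\}$. All square minors of $(\bar v_j(s))$ are nonzero, as their poles in $d$ show. So any $m$ of the vectors $\bar v_k$ are independent.

By the claim, an element of $\bar{\mathcal L}$ of rank at most two involves at most two base modes, and hence at most four probe modes. Its rank therefore equals its number of terms. It follows that the rank-one elements of $\bar{\mathcal L}$ are the multiples of the $\bar v_k\bar v_k^\top$. It also follows that $\bar v_k\odot x\in\bar{\mathcal L}$ forces $x\in\mathbb C\bar v_k$.

An additional rank-one element $uu^\top\in\mathcal L$ would exist for every rational $\epsilon$. Along a subsequence, after normalization, $u$ and some $v_k$ both tend to $\bar v_k$. Write $u=v_k+\delta x$, with $x$ a unit vector orthogonal to $v_k$ and $0\ne\delta\to0$. A limit of $(uu^\top-v_kv_k^\top)/\delta$ is an element $\bar v_k\odot x$ of the kind just excluded. ∎

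### B.2 Few Modes Determine Most Deformations

We first bound the dimension of a space of deformations whose columns have low rank. Weaken all probes, and let $\mathcal O\subset\mathcal S_0$. Let $U$ be any linear space of $\mathcal O\times\mathcal O$ matrix functions of the form
$$X(z)=\sum_j\left(\frac{b_j\odot x_j}{\mu_j-z}-\frac{y_j\,b_jb_j^\top}{(\mu_j-z)^2}\right),\tag{4}$$
where $b_j$ is restricted to $\mathcal O$. Let $\rho_s$ be the rank of its column $s$. Since $b_j$ has no zero entry, the polar part of any one column at $\mu_j$ determines $(x_j,y_j)$.

**Lemma 6.** *Suppose that:*

- *all $\rho_s\le\eta^{-9}$, and the number of cells with no probe in $\mathcal O$ is $\lesssim\eta^8\sqrt N$;*
- *the number of cells with no probe $s\in\mathcal O$ satisfying $\rho_s\le\eta^{-3}$ is $\lesssim\eta^2\sqrt N$;*
- *some $o\in\mathcal O$ has $\rho_o\lesssim\eta^{-1}$.*

*Then $\dim U\lesssim\eta N$.*

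*Proof.* Choose a spanning tree of $\mathcal H$ that spans every cell. Send to zero all other edge entries of $M_0$, and all entries of each port except one in its own cell. A limit of $U$, in the coordinates $(x_j,y_j)$, has the same dimension and no larger column ranks. So we may assume that $M_0$ lives on a tree and that the ports are attached at distinct single nodes. Let $B$ now denote the matrix of ports in $\mathcal O$.

For any $\ell$, there is a set $Z_\ell$ of at most $2N/\ell$ nodes whose removal leaves components of size at most $\ell$, each joined to $Z_\ell$ by at most two edges. To obtain it, repeatedly cut at a lowest node with more than $\ell$ remaining descendants, itself included, and then add lowest common ancestors. Set $\ell_1=\eta^{-4}\sqrt N$ and $\ell_2=\eta^{-8}\sqrt N$.

We reduce $U$ to zero in five steps, each of codimension $\lesssim\eta N$.

*Step 1.* From each component left by $Z_{\ell_1}$, choose one attached probe with $\rho_s\le\eta^{-3}$, if there is one. These probes and $o$ form a set $\mathcal O_1$ of size $\lesssim\eta^4\sqrt N$. A node is uncovered only if its cell meets $Z_{\ell_1}$ or has no such probe. So $\mathcal O_1$ is an $(\ell_1,E_1)$-cover with $E_1\lesssim\eta^2N$.

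By Lemma 3, after discarding at most $E_1$ modes, the functions $j\mapsto\mu_j^ib_j(s)$ with $i<\ell_1$ and $s\in\mathcal O_1$ span all functions of the remaining modes. Hence there is a matrix polynomial $\Pi(z)=z^{\ell_1}I+\cdots$ such that $\Pi(\mu_j)\,b_j|_{\mathcal O_1}=0$ for every remaining $j$. Require $(x_j,y_j)=0$ for the discarded modes. This costs at most $2\rho_oE_1\lesssim\eta N$ dimensions.

*Step 2.* Let $Z$ consist of $Z_{\ell_2}$ and its neighbours in the tree. Call a polynomial vector $f(z)$ a *relation* if $(M_0-z)^{-1}Bf(z)$ is a polynomial vanishing on $Z$. Then $b_j^\top f(\mu_j)=0$. So $Xf$ has only simple poles, and its residue at $\mu_j$ is a multiple of $b_j$.

Every relation splits into relations supported on single components left by $Z_{\ell_2}$. On a component, vanishing on $Z$ amounts to at most two linear equations, whose coefficients are adjugate entries of degree below $\ell_2$. Solve them by Cramer's rule and multiply by the component's characteristic polynomial. This shows that relations with at most three nonzero entries and degree at most $3\ell_2$ span all relations over $\mathbb C(z)$.

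Choose at most $\rho_o$ of these sparse relations whose functionals $X\mapsto f^\top Xe_o$ span all such functionals over $\mathbb C(z)$. For each of them, $\Pi\,(Xf)|_{\mathcal O_1}$ is a polynomial of degree below $4\ell_2$, ranging over a space of rank at most $3\eta^{-9}$. Require these polynomials to vanish. The cost is $\lesssim\eta^{-18}\sqrt N=\eta^2N$.

Now $(Xf)_o=0$ for every relation $f$. Since $b_j(o)\ne0$, every $Xf$ is a polynomial, of degree less than $\deg f$.

*Step 3.* Put $n=|\mathcal O|$. The set $\mathcal O$ is a $(J,E_2)$-cover with $E_2\lesssim\eta^8N$. For $f=\sum_if_iz^i$, the vector $(M_0-z)^{-1}Bf$ is a polynomial exactly when $\sum_iM_0^iBf_i=0$. So the dimension $h_i$ of the space of relations of degree at most $i$ satisfies
$$h_J\le n(J+1)-|\mathcal H|+E_2,\qquad h_{2J}\ge n(2J+1)-|\mathcal H|-2J|Z|.$$
Hence $h_i-h_{i-1}\ge n-q$ for some $i\le2J$, where $q=E_2/J+2|Z|\lesssim\eta^8\sqrt N$.

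This gives $n-q$ relations with independent leading coefficients. Let $\Phi$ have them as columns. For $s\in\mathcal O_1$, the vector $\Phi^\top Xe_s$ is a polynomial of degree below $2J$. Require all these vectors to vanish, at a cost of at most $2J\eta^{-3}|\mathcal O_1|\lesssim\eta N$.

*Step 4.* The columns of $X_{\mathcal O_1\mathcal O_1}$ now lie in a fixed $\mathbb C(z)$-space of dimension at most $q$. The block is therefore determined by at most $q$ of its rows, or equivalently of its columns. So it ranges over a space of rank at most $q\eta^{-3}$. Also $\Pi X_{\mathcal O_1\mathcal O_1}\Pi^\top$ is a polynomial of degree below $2\ell_1$. Require it to vanish, at a cost of at most $2\ell_1q\eta^{-3}\lesssim\eta N$.

*Step 5.* Now all $y_j$ and all $x_j|_{\mathcal O_1}$ vanish. So $\Pi X_{\mathcal O_1s}$ is a polynomial of degree below $\ell_1$ for every $s$. Require it to vanish for at most $\rho_o$ indices $s$ whose entries determine column $o$. This costs $\lesssim\eta^{-14}\sqrt N$. Column $o$ then vanishes, and so does $X$. ∎

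**Flags of modes.** For any ordering of the modes, and a set $P$ disjoint from $\{1,\dots,n\}$, define
$$\mathcal Z_n(P)=\{\xi\in\mathcal D:\ \dot v_k\in V_{P\cup\{1,\dots,k\}}\text{ for all }k\le n\}.$$

**Lemma 7.** *There is $r\lesssim\eta N$ such that $\dim\mathcal Z_r(P)\le r+\theta|P|$ whenever $|P|\le m/4$.*

*Proof.* We first treat $P=\emptyset$. Weaken all probes. Independently put each probe in $\mathcal I$ with probability $\eta$, in $\mathcal R$ with probability $\eta$, and otherwise in neither. Let
$$U(\mathcal I,\mathcal R)=\{X\in\mathcal X:\ X_{ts}(d_s)=0\text{ for }s\in\mathcal I,\ t\in\mathcal R\}.$$
For $s\in\mathcal R$, let $\rho_s$ be the rank of the column $X_{\mathcal Rs}$ on this space. The space does not depend on $d_s$, so this rank is attained at $z=d_s$.

For $s\in\mathcal I$, put $\delta_s(\mathcal I,\mathcal R)=\dim U(\mathcal I\setminus s,\mathcal R)-\dim U(\mathcal I,\mathcal R)$. These numbers sum to at most $K$. For $s\in\mathcal R$ we have $\rho_s\le1+\delta_s(\mathcal I\cup s,\mathcal R\setminus s)$. Moving $s$ between the two sets preserves probability, so
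$$\mathbb E\sum_{s\in\mathcal R}\rho_s\le m+K.$$

By (4), $X_{\mathcal{AA}}=0$ exactly when $X_{ss}=0$ for all $s\in\mathcal A$. So $\mathcal A\mapsto\dim\mathcal X|_{\mathcal A\times\mathcal A}$ is submodular, and its expectation at $\mathcal A=\mathcal S_0\setminus\mathcal I$ is at least $(1-\eta)\dim\mathcal X$. Thus the space $\mathcal X_{\mathcal I}$ of those $X$ that vanish outside the rows and columns of $\mathcal I$ has expected dimension at most $\eta K$.

By the Markov and Chernoff bounds, we can fix a choice in which every cell has $\gtrsim\eta\sqrt N$ probes in $\mathcal R$, and
$$|\mathcal I\cup\mathcal R|\lesssim\eta N,\qquad\sum_{s\in\mathcal R}\rho_s\lesssim N,\qquad\dim\mathcal X_{\mathcal I}\lesssim\eta N.$$
The set $\mathcal O=\{s\in\mathcal R:\rho_s\le\eta^{-9}\}$ then has size $\gtrsim\eta N$. The restriction of $U(\mathcal I,\mathcal R)$ to $\mathcal O\times\mathcal O$ satisfies the hypotheses of Lemma 6. Lemma 4 gives $\dim\mathcal G_t\lesssim\eta^8N$ for $t\notin\mathcal O$. Choose $\mathcal I'\subset\mathcal O$ of size greater than all these dimensions.

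Order the modes starting with $\mathcal I$ and then $\mathcal I'$. The flag conditions make $V_{\mathcal I}$ and $V_{\mathcal I\cup\mathcal I'}$ stationary. By (3), their limit implies
$$X_{ts}(d_s)+\dot d_s\Sigma'_{ts}(d_s)-\frac{\dot d_t-\dot d_s}{d_t-d_s}\Sigma_{ts}(d_s)=0\tag{5}$$
for $s\in\mathcal I$, $t\notin\mathcal I$, and for $s\in\mathcal I'$, $t\notin\mathcal I\cup\mathcal I'$.

Require $\dot d=0$ on $\mathcal I\cup\mathcal R$, so that $X\in U(\mathcal I,\mathcal R)$. Then require $X_{\mathcal{OO}}=0$. By Lemma 6, the total cost is $\lesssim\eta N$.

For $t\notin\mathcal I\cup\mathcal O$, the pair $(\dot b(t),\dot d_t)$ now lies in $\mathcal G_t\oplus\mathbb C$. For a nonzero pair and $s\in\mathcal I'$, the left side of (5) is a nonzero rational function of $d_s$, as its poles show. The $d_s$ are independent transcendentals, so each $s\in\mathcal I'$ lowers the dimension of the admissible pairs until it is zero. Thus $\dot d=0$ and $X\in\mathcal X_{\mathcal I}$. This proves $\dim\mathcal Z_r(\emptyset)\le r$ for a suitable $r\lesssim\eta N$.

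For $P,P'\subset\{r+1,\dots,m\}$, Lemma 2 gives $\mathcal Z_r(P)\cap\mathcal Z_r(P')=\mathcal Z_r(P\cap P')$. Their sum lies in $\mathcal Z_r(P\cup P')$. By symmetry, $\dim\mathcal Z_r(P)$ is therefore a convex function of $|P|\in[0,m-r]$. It is at most $r$ at zero and never exceeds $K$, which gives the bound. ∎

The proof also applies to the graph obtained by deleting half of the probes of each cell. We fix one $r$ that works for both graphs.

### B.3 From Dimension Bounds to Rigidity

Define
$$\mathcal Y(P)=\{\xi\in\mathcal D:\ \dot v_k\in V_P\text{ for all }k\notin P\}.$$
For $|P|\le m/4$, it is equivalent to require only $\dot v_k\in V_P+\mathbb Cv_k$. Indeed, (1) gives $\sum_kv_k\odot\dot v_k=0$, and Lemma 5(i) then removes the components along $v_k$.

**Lemma 8.** *If $|P|\le\eta^{1/2}N$, then $\mathcal Y(P)=\mathcal D_0$.*

*Proof.* It suffices to prove
$$\dim\mathcal Y(P)\le r\qquad\text{whenever }|P|\le2\eta^{1/2}N.\tag{6}$$
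To see this, note that $\mathcal Y(P)$ increases with $P$. By (6), its dimension is equal at two consecutive sizes $n,n+1$ between $\eta^{1/2}N$ and $2\eta^{1/2}N$. Exchanging one mode at a time shows that all sets of size $n$ give the same space. For each $k$, two disjoint such sets avoiding $k$ force $\dot v_k=0$.

To prove (6), weaken a set $\mathcal W$ containing half of the probes of each cell. Let $\mathcal O$ be the other probes, and put $a_j=b_j|_{\mathcal O}$. Take $P$ among the base modes. By (3), a limiting solution satisfies, for base modes $j\notin P$ and for $t\in\mathcal W$,
$$\dot a_j=\sum_{l\in P}\beta_{jl}a_l,\qquad
\dot b_j(t)=\frac{(\dot\mu_j-\dot d_t)b_j(t)}{\mu_j-d_t}+\sum_{l\in P}\beta_{jl}b_l(t)\frac{\mu_j-d_t}{\mu_l-d_t}.\tag{7}$$
The port $w_t$ vanishes on $\mathcal O$, so $\sum_jb_j(t)a_j=0$. Differentiating,
$$\sum_j\dot b_j(t)a_j=-\sum_jb_j(t)\dot a_j.\tag{8}$$

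Let a bar denote reduction modulo $\operatorname{span}\{a_l:l\in P\}$, and put
$$g_t(z)=\sum_{j\notin P}\frac{b_j(t)\bar a_j}{\mu_j-z}.$$
Substituting (7) in (8) and reducing gives an equation for $\dot d_t\,g_t(d_t)$, where $g_t(d_t)\ne0$. Hence (7) and (8) determine $\dot d_t$ and $\dot b(t)$ from $(\dot\mu,\dot a)$, as rational functions of $d_t$. We will show that $\beta=0$. Lemma 7 for $G-\mathcal W$ then confines $(\dot\mu,\dot a)$ to $r$ dimensions, which proves (6).

*Free frequencies.* By Lemma 7, $(\dot\mu,\dot a)$ lies in a space of dimension at most $r+\theta|P|\le m/8$, defined over $\overline{\mathbb Q(M_0,B)}$. So there is $\mathcal W'\subset\mathcal W$, of size at least $m/4$, whose entries $d_t$ are algebraically independent over $M_0,B,\dot\mu,\dot a$. We treat them as variables.

*The function $\dot d_t$ has no pole at $\mu_l$ for $l\in P$.* First, $g_t(\mu_l)$ and $g_{t'}(\mu_l)$ are independent when $t,t'$ belong to different cells. To check this, consider $a_l$ and the two vectors $\sum_{j\ne l}b_j(s)a_j/(\mu_j-\mu_l)$ for $s=t,t'$. Decouple the cells, each with its own probes and ports, and take $l$ in a third cell. The three vectors become nonzero with disjoint supports.

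They are therefore independent at the generic point, for every $l$ by symmetry. The other $a_j$ with $j\in P$ can be added one at a time without losing independence. Otherwise, by symmetry, all the $a_j$ would lie in a proper subspace.

The reduced equation has the form
$$\dot d_t\,g_t(d_t)=\frac{b_l(t)\,\omega_l}{\mu_l-d_t}+(\text{regular at }\mu_l),\qquad\omega_l=\sum_{j\notin P}\beta_{jl}(\mu_j-\mu_l)\bar a_j.$$
So $\omega_l$ is a multiple of $g_t(\mu_l)$ for every $t\in\mathcal W'$. Since $\mathcal W'$ meets several cells, $\omega_l=0$. Thus $\dot d_t$ is regular at $\mu_l$.

*A common direction.* Call a vector $\zeta$ *common* if, for each $t\in\mathcal W'$, some deformation $\xi_t$ of the port system has
$$\dot\mu=0,\qquad\dot a=0,\qquad\dot b(t)=\zeta,\qquad\dot b(t')=0\quad(t'\in\mathcal W'\setminus t).$$
The space $\mathcal X$ does not depend on $d$. So our solution, restricted to $\mathcal O\cup\mathcal W'$, comes from a deformation for all values of the free frequencies. The same is then true of its residue at $d_t=\mu_l$.

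In that residue, $\dot b(t)=-b_l(t)\zeta$, where $\zeta_j=\beta_{jl}(\mu_j-\mu_l)$ for $j\notin P$. The other coordinates of $\zeta$ are fixed by $\sum_j\zeta_ja_j=0$. This vector does not depend on $t$, so it is common. It remains to show that every common vector is zero.

Suppose not. By constant rank, we can choose a nonzero real common vector $\zeta$ that depends analytically on the nearby parameters. The ports have disjoint supports, so $b(t)^\top b(t')=0$ identically for $t\ne t'$. Differentiating shows that $\zeta^\top b(t')=0$ identically, for all $t'\in\mathcal W'$. Differentiating again, along $\xi_t$,
$$(\partial_{\xi_t}\zeta)^\top b(t')=-\delta_{tt'}\|\zeta\|^2.$$
The vectors $\partial_{\xi_t}\zeta$ are therefore independent.

Fix $s\in\mathcal W'$. The space $\mathcal G_s$ contains $\zeta$. It is determined by the tangent space to the image of the map $(\mu,a,b(s))$, so it is constant on a local fibre of that map. Each $\xi_t$ with $t\ne s$ is tangent to this fibre, so $\partial_{\xi_t}\zeta\in\mathcal G_s$. Thus $\dim\mathcal G_s\ge m/4-1$. But $\mathcal O$ is a $(J,0)$-cover, so Lemma 4 gives $\dim\mathcal G_s\lesssim N^{3/4}$, a contradiction. ∎

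**Lemma 9.** *If $|P|\le\eta^{2/3}N$ and $n=2r+\theta|P|+1$, then $\mathcal Z_n(P)=\mathcal D_0$.*

*Proof.* By Lemma 7, the decreasing chain $\mathcal Z_r(P)\supset\dots\supset\mathcal Z_n(P)$ contains an equality $\mathcal Z_i(P)=\mathcal Z_{i+1}(P)$. Put $P'=P\cup\{1,\dots,i\}$. By symmetry, every element of $\mathcal Z_i(P)$ has $\dot v_k\in V_{P'}+\mathbb Cv_k$ for all $k\notin P'$. It lies in $\mathcal Y(P')$, and Lemma 8 applies. ∎

**The tangent space.** The first-order variations of (1), with the $\tau_k$ free, form the space
$$\mathcal T=\mathcal L+\Big\{\sum_k\tau_k\,v_k\odot\dot v_k:\ \xi\in\mathcal D\Big\},\qquad\dim\mathcal T\le2K.$$

**Lemma 10.** *If $|P|\le\eta^{2/3}N$, then $\mathcal T\cap(V_P\odot\mathbb C^m)=\operatorname{span}\{v_kv_k^\top:k\in P\}$.*

*Proof.* By Lemma 5(i), it suffices to show that $\xi\mapsto\sum_k\tau_kv_k\odot\dot v_k$ is injective on $\mathcal D/\mathcal D_0$ modulo $\mathcal L+V_P\odot\mathbb C^m$. The $\tau_k$ are algebraically independent over $\mathbb Q(M)$, so one choice of $\tau$ with this property is enough.

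Take $n$ as in Lemma 9. Put $\tau_k=\delta^k$ for $k\le n$, and $\tau_k=0$ otherwise. For an element of the kernel, Lemma 5(i) shows that the term from $\mathcal L$ involves only the modes in $P\cup\{1,\dots,n\}$. Comparing coefficients modulo $V_P$ gives, for $k\le n$,
$$\dot v_k\equiv\sum_{l\le n}\beta_{kl}v_l,\qquad\delta^k\beta_{kl}+\delta^l\beta_{lk}=0\quad(k\ne l).$$
If the kernel were nonzero for every $\delta$, a limit of unit kernel vectors as $\delta\to0$ would have $\beta_{kl}=0$ for $k<l$. It would be a nontrivial element of $\mathcal Z_n(P)$, contrary to Lemma 9. ∎

### B.4 Proof of Theorem 2

Let a second generic model have the same observed covariance. Write $\tau'_l$ for its coefficients and $u_l$ for its eigenvectors restricted to $\mathcal S_0$. Put $\mathbb F=\overline{\mathbb Q(M)}$. By genericity, there are derivations $\partial_k$ and $\partial'_l$ of $\mathbb C$ such that
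$$\partial_kM=0,\quad\partial_k\tau_i=\delta_{ki},\qquad\partial'_lM'=0,\quad\partial'_l\tau'_i=\delta_{li}.$$
The derivation $\partial'_l$ acts on the true eigenvectors as the deformation $\xi_l=\partial'_lM$. Applying it to the common covariance gives
$$u_lu_l^\top=\sum_k(\partial'_l\tau_k)\,v_kv_k^\top+\sum_k\tau_k\,v_k\odot\dot v_k(\xi_l).\tag{9}$$
Applying $\partial_k$, which vanishes on $\mathbb F$, then gives
$$u_l\odot\partial_ku_l-v_k\odot\dot v_k(\xi_l)\in\mathcal T.\tag{10}$$

**Fewer than $m/2$ of the $\xi_l$ are nontrivial.** Suppose that $m/2$ of them are. Their vectors $u_l$ are independent by Lemma 2. Put $n_0=\eta^{2/3}N$, and choose $h=4m/n_0$ disjoint blocks of $n_0$ true modes.

For a block $P$, let a bar denote reduction modulo $V_P$, and put $Y_l=\{y:\bar u_l\odot y\in\bar{\mathcal T}\}$. At least $m/2-n_0$ of the $\bar u_l$ are independent. Over those indices,
$$\sum_l\dim Y_l\le2\dim\mathcal T\le4K.$$
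Indeed, extend these vectors to a basis and put each $Y_l$ in echelon form. Each leading monomial of the products $\bar u_l\odot y$ then occurs at most twice.

So, for each block, at least half of our indices satisfy $u_l\notin V_P$ and $\dim Y_l\le\theta$. Fix one index for which this holds in at least half of the blocks. Write $u=u_l$ and $\dot v_k=\dot v_k(\xi_l)$.

Let $P$ be one of these blocks. By (10), $\overline{\partial_ku}\in Y_l$ for $k\in P$. Choose $Q\subset P$, with $|Q|\le\theta$, indexing a spanning subset of these vectors. For $k\in P\setminus Q$, add to $\partial_k$ a combination of the $\partial_i$ with $i\in Q$ to obtain a derivation $\tilde\partial_k$ with $\tilde\partial_ku\in V_P$. By (10) and Lemma 10,
$$u\odot\tilde\partial_ku-v_k\odot\dot v_k\in\operatorname{span}\{v_iv_i^\top:i\in P\}+V_Q\odot\mathbb C^m.$$
Since $u\notin V_P$, comparing coefficients gives scalars $\beta_k$ such that
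$$\tilde\partial_ku\in\beta_kv_k+V_Q,\qquad\dot v_k\in\beta_ku+\mathbb Cv_k+V_Q.\tag{11}$$

The deformation is nontrivial, so Lemma 9 allows at most $2r+\theta^2$ of the $\beta_k$ to vanish. At least $n_0/2$ are nonzero in each of our blocks, and hence at least $m$ in total. The corresponding $v_k$ span $\mathbb C^m$. By the first part of (11), the derivatives of $u$ over $\mathbb F$ span at least $m-h\theta$ dimensions. So $u$ has transcendence degree at least $m-h\theta$ over $\mathbb F$.

Now fix one such pair $(P,Q)$, and a set $Q'$ of $h\theta+1$ modes outside $P$. Consider the vectors $x$ for which some nontrivial deformation satisfies
$$\dot v_k\wedge x\wedge v_k\wedge\bigwedge_{i\in Q}v_i=0\qquad\text{for all }k\in P\setminus Q.$$
They form an algebraic cone over $\mathbb F$, defined by the vanishing of minors. By (11) it contains $u$, so its dimension is at least $m-h\theta$. It therefore contains a nonzero $x\in V_{Q'}$.

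Since $x\notin V_P$, the corresponding nontrivial deformation has $\dot v_k\in\mathbb Cv_k+V_{Q\cup Q'}$ for at least $n_0-\theta$ modes. As $|Q\cup Q'|\lesssim\eta^{-2/3}$, this contradicts Lemma 9.

**The modes agree on the probes.** The second model has at least $m$ modes, so more than $m/2$ of the $\xi_l$ are trivial. For each of these, (9) and Lemma 5(ii) show that $u_l$ is parallel to some $v_k$. Distinct $l$ give distinct $k$, by Lemma 2.

Every $\partial'_i$ annihilates these $u_l$. So every $\xi_i$ has $\dot v_k\in\mathbb Cv_k$ for more than $m/2$ modes, and is trivial by Lemma 9. Thus every $u_l$ is parallel to its own $v_k$. The two identities in (1) and Lemma 5(i) now give $N'=N$. After relabelling and changing signs, they also give $\tau'_k=\tau_k$ and $u_k=v_k$ on $\mathcal S_0$.

**The modes agree on all observed nodes.** Let $s\in\mathcal S\setminus\mathcal S_0$, and put $\Delta_k=u_k(s)-v_k(s)$. Equality of the covariances gives
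$$\sum_k\tau_k\Delta_k\,v_k|_{\mathcal S_0}=0.\tag{12}$$
Applying $\partial'_l$,
$$\Delta_l\,v_l|_{\mathcal S_0}=\sum_k\tau_k\,\big(\partial'_lv_k(s)\big)\,v_k|_{\mathcal S_0}.$$
Each $\xi_l$ is trivial, and $\dim\mathcal D_0\le r$. Apply Lemma 4 to $M$, with the probes and $s$ as coordinate ports. It shows that the right sides span $\lesssim r+N^{3/4}$ dimensions, which is less than $m$. By Lemma 2, fewer than $m$ of the $\Delta_l$ are nonzero. Then (12) and Lemma 2 force them all to vanish.

Let $O$ map each full eigenvector of $M$ to the corresponding eigenvector of $M'$. Since these agree on $\mathcal S$, the map $O$ fixes every observed coordinate vector. Moreover $C'=OCO^\top$.

**The exponents agree.** Put $\gamma=\alpha/\alpha'$. Then $M'_{\mathcal S}$ is a positive multiple of $[M^\gamma]_{\mathcal S}$. If $\gamma<1$, we have
$$M^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty x^{\gamma-1}\big(I-x(M+xI)^{-1}\big)\,dx.$$
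The resolvent is entrywise positive, because $M$ is positive definite with negative edge entries and $G$ is connected. So all off-diagonal entries of $M^\gamma$ are negative.

The $\binom m2$ off-diagonal entries of $M'_{\mathcal S_0}=\sum_k\lambda'_kv_kv_k^\top$ are then free entries of a generic model. Yet they lie in $\mathbb F(\lambda'_1,\dots,\lambda'_N)$, whose transcendence degree is at most $K+N<\binom m2$. This is a contradiction.

If $\gamma>1$, the same integral applied to $M'^{1/\gamma}$ shows that $M_{\mathcal S_0}$ has no zero entry. This is impossible, since the probes are not adjacent. Hence $\alpha'=\alpha$, and (2) follows from $C'=OCO^\top$. ∎
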